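# One entropic stress curve determines the test set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic variable projection explains a predictor by reweighting a test set and plotting the average output against the stressed mean of one input variable. We ask how much of the data can be recovered from such a curve when neither the distribution of the variable nor the predictor is known. For an arbitrary bounded variable, we prove that any non-algebraic arc of the curve, however short, determines both the distribution of the variable and the conditional mean of the output. The only ambiguities are exponential tilting and averaging of independent copies, and the mean and variance of the variable remove them. For algebraic curves we obtain the same conclusion above a sharp threshold on the degree, and we find all exceptions among laws whose Laplace transform has simple zeros. For continuously distributed inputs, one curve of a non-constant classifier therefore almost surely determines every value of the stressed variable, with its predicted label. In regression with distinct predictions, the curves of all the variables determine the whole input table. These are statements about exact curves, and the inversion can be severely ill-conditioned.

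**2020 Math Subject Classification:** 62E10, 62B10, 30D35.

## 1 Introduction

### 1.1 The need to know what an explanation discloses

Bachoc, Gamboa, Halford, Loubes and Risser (2018) explain a black box through its response to a stress on one input. They project the test distribution, in the Kullback–Leibler sense, onto the distributions under which this input has mean $t$. They then plot against $t$ the portion of predicted ones, the error rate or the mean prediction. We call such a plot a *stress curve*.

A reader of the curve usually sees neither the data nor the predictor, and the curve depends on both. Can a different predictor on a different population produce the same explanation? If so, the explanation is ambiguous. If not, it encodes the data from which it was computed.

One might expect ambiguity. One function is observed, whereas two are unknown: the distribution of the input and the conditional mean of the output. Moreover, the tilting parameter that defines the weights does not appear on the plot.

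### 1.2 Existing work on identification

The closest result in statistics is that a natural exponential family is determined by its variance function (see Morris, 1982). In our terms, the curve identifies the input distribution up to tilting when the output is *known* to be the square of the input. For general outputs, the direct problem has been studied: for instance, Balázs and Seppäläinen (2007) show that convex outputs give convex curves. Konstantopoulos and Yuan (2019) identify a function from a ratio of Laplace transforms of two of its powers. There the Laplace variable is observed and only one function is unknown.

For finitely supported inputs, stress curves are toric Bézier curves (Craciun, García-Puente and Sottile, 2008). Berry and Patterson (1997) prove uniqueness of the control points of a classical Bézier arc, given the whole arc and a proper parametrization. Here the endpoints are unknown, the parametrization need not be proper, and the input law is an arbitrary compactly supported measure.

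On the privacy side, Dinur and Nissim (2003) reconstruct a database from linear queries with known coefficients. Shokri, Strobel and Zick (2019) attack local explanations. A stress curve is a global explanation, and its weights depend on the hidden data.

### 1.3 Our approach

We show that the hidden parameter can be read from the analytic continuation of the curve. If the curve is not algebraic, the universal cover of its Riemann surface is the complex plane, and the tilting parameter is an affine coordinate on that plane. Once the parameter is known, two Laplace inversions recover the two unknown functions. Beyond boundedness, we assume no regularity of either.

Section 2 states the identification theorems and Section 3 applies them to test sets. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix.

## 2 Identification of a distribution from one stress curve

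A *pair* $(\nu,\varphi)$ consists of a compactly supported probability measure $\nu$ on $\mathbb R$, not a point mass, and a bounded real function $\varphi$ defined $\nu$-almost everywhere. Here $\nu$ is the law of the stressed variable and $\varphi$ is the conditional mean of the output given that variable. Let $[a,b]$ be the convex hull of the support of $\nu$, and set
$$
Z(\xi)=\int e^{\xi x}\,d\nu(x),\qquad W(\xi)=\int\varphi(x)e^{\xi x}\,d\nu(x),\qquad \mu=\frac{Z'}{Z},\qquad g=\frac WZ .
$$
The function $\mu$ is an increasing analytic diffeomorphism from $\mathbb R$ onto $(a,b)$. Denote its inverse by $\xi(t)$. The entropic projection with mean $t$ has density $e^{\xi(t)x}/Z(\xi(t))$, so the stress curve is
$$
C(t)=g(\xi(t)),\qquad a<t<b .
$$
An *arc* is the restriction of $C$ to a non-empty open interval. The *degree* $d$ of $C$ is the least degree in $y$ of a non-zero polynomial $P(t,y)$ with $P(t,C(t))\equiv0$. We put $d=\infty$ if $C$ is not algebraic. Every arc has the same degree as $C$.

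### 2.1 General identification for bounded variables

Two operations leave the curve unchanged.

* *Tilting* replaces $\nu$ by $e^{\theta x}\nu/Z(\theta)$ and keeps $\varphi$. It changes $(\mu,g)(\xi)$ into $(\mu,g)(\xi+\theta)$.
* *Averaging* replaces the input and the output by the means of $k\ge1$ independent copies. It changes $(\mu,g)(\xi)$ into $(\mu,g)(\xi/k)$.

Two pairs are *equivalent* if some average of the first equals some average of a tilt of the second.

**Theorem 2.1.** *Suppose that the stress curves of two pairs share an arc that is not algebraic. Then the pairs are equivalent. If the two input laws also have the same mean and variance, the pairs are equal.*

### 2.2 A sharp threshold for algebraic curves

A variable recorded on a grid always has an algebraic curve, so this case matters in practice. Let $s(\nu)\in\{1,2,\dots,\infty\}$ be the number of *distinct multiplicities* among the complex zeros of $Z$. In particular $s(\nu)=1$ when all zeros are simple.

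**Theorem 2.2.** *Suppose that the curves of $(\nu_1,\varphi_1)$ and $(\nu_2,\varphi_2)$ share an arc of finite degree $d$, and let $s_i=s(\nu_i)$. If*
$$
d>2s_1s_2,
$$
*then the conclusions of Theorem 2.1 hold. For all positive integers $s_1,s_2$, there are non-equivalent, finitely supported pairs sharing an arc of degree exactly $2s_1s_2$.*

When the zeros are simple, the degree can be read from the support. Let $\sigma(\nu)$ be the least $k$ such that $\nu$ is carried by $\{a+j(b-a)/k:0\le j\le k\}$, with $\sigma(\nu)=\infty$ if there is none.

**Theorem 2.3.** *If $Z$ has only simple zeros and $\varphi$ is not $\nu$-almost everywhere affine, then $d=\sigma(\nu)$.*

**Corollary 2.1** (simple zeros). *Within the class of pairs for which $Z$ has only simple zeros, a pair is determined by the mean of $\nu$ and any given arc of its curve if and only if $\varphi$ is not affine and $\nu$ is not carried by three equally spaced points.*

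### 2.3 Asymptotic stability

Identification also gives consistency when the curve is only known approximately.

**Proposition 2.4.** *Let $(\nu,\varphi)$ have a non-algebraic curve $C$. Let $(\nu_k,\varphi_k)$ be pairs with uniformly bounded supports and uniformly bounded $\varphi_k$. Assume that the mean and variance of $\nu_k$ converge to those of $\nu$, and that $C_k\to C$ pointwise near the mean of $\nu$. Then $\nu_k\to\nu$ and $\varphi_k\nu_k\to\varphi\nu$ weakly.*

**Remark 2.1.** To our knowledge the statements of this section are new, but the proofs borrow several ideas. Factoring two functions through a common Riemann surface is used by Eremenko and Rubel (1996). The growth comparison in Lemma A.5 is due to Clunie (1970). Lemma A.4 adapts ideas from the study of zeros of logarithmic derivatives (Clunie, Eremenko and Rossi, 1993) to exponential type. Langley (2002) exploits, in another setting, the fact that prescribed derivatives at zeros restrict factorizations.

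## 3 Identifiable test sets for classification and regression

Consider a test set $(X_i,\hat Y_i,Y_i)_{i\le n}$, with $X_i\in\mathbb R^p$ and $\hat Y_i=f(X_i)$. Fix a variable $j$, put $x_i=X_i^j$, and let $y_i$ be the quantity being averaged. Then $\nu$ is the empirical law of the $x_i$ and
$$
C(t)=\frac{\sum_i y_ie^{\xi(t)x_i}}{\sum_i e^{\xi(t)x_i}} .
$$
We write $t_0$ for the unstressed mean.

**Theorem 3.1.** *Assume that $x_2-x_1,\dots,x_n-x_1$ are linearly independent over $\mathbb Q$ and that the points $(x_i,y_i)$ are not collinear. Then $C$ is not algebraic. Any finite sample with distinct input values, mean $t_0$ and a curve sharing an arc with $C$ equals $(x_i,y_i)_{i\le n}$ up to order.*

The size of the competing sample is not prescribed. In the next two corollaries, the $X_i$ are independent and each coordinate has an atomless law. The word "determine" refers to uniqueness among finite test sets without ties in the stressed variables.

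### 3.1 The case of classification

The portion of predicted ones, $\mathrm{P1}_t$, corresponds to $y_i=\hat Y_i\in\{0,1\}$.

**Corollary 3.1** (recovering a column). *Let $n\ge3$. Almost surely, for every classifier that is not constant on the test set, $t_0$ and any arc of $\mathrm{P1}_t$ determine $n$ and the set $\{(X_i^j,\hat Y_i):i\le n\}$.*

The same holds for the portion assigned to one class of a multi-class problem. It also holds for the error rate, whose curve identifies the misclassified records.

### 3.2 The case of regression

The mean criterion $\mathrm M_{j,\tau}$ of Bachoc et al. corresponds to $y_i=\hat Y_i$. For $\tau\in[0,1]$ it is evaluated at $t=t_0+\tau(q_j-t_0)$, where $q_j$ is an upper quantile of the variable. We assume $q_j>t_0$ for all test sets considered. This scale hides the location and the unit of the variable, and in general nothing else.

**Corollary 3.2** (recovering the table). *Almost surely, the following holds for every predictor whose values on the test set are distinct and are not an affine function of any single variable. One arc of each of the $p$ curves $\tau\mapsto\mathrm M_{j,\tau}$, $\tau\in(0,1)$, determines the table $(X_i,\hat Y_i)_{i\le n}$, up to the order of the rows and an increasing affine change of each input column.*

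### 3.3 Rounded data and finitely many stress levels

For data on a grid, the zeros of $Z$ are simple exactly when the polynomial whose coefficients are the histogram counts is square-free.

**Corollary 3.3** (data on a grid). *Suppose that $Z$ has simple zeros, $\varphi$ is not affine and $\sigma(\nu)>2(n-1)$. Then an arc of $C$, with the mean and variance of $\nu$, determines $(\nu,\varphi)$ among all pairs with at most $n$ support points.*

Finally, an arc can be replaced by finitely many values.

**Proposition 3.2.** *Fix an arc $C$ on an interval $I$ and an integer $n$, and let $k=2n+1$. For almost every $(t_1,\dots,t_k)\in I^k$, each sample of size $n$ whose curve agrees with $C$ at $t_1,\dots,t_k$ shares an arc with $C$. For samples with binary outputs, $k=n+1$ suffices.*

## 4 Results on examples

### 4.1 Continuous inputs

The uniform law on an interval has simple zeros and $\sigma=\infty$. By Theorem 2.3, Theorem 2.1 applies to it for every non-affine $\varphi$.

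Now take any $\nu$ for which $b$ is not isolated in the support, and a threshold rule $\varphi=\mathbf 1_{\{x>c\}}$ with $a<c<b$. As $\xi\to\infty$, the positive quantity $1-g(\xi)$ decays exponentially, whereas $b-\mu(\xi)\ge K_\varepsilon e^{-\varepsilon\xi}$ with $K_\varepsilon>0$ for every $\varepsilon>0$. Thus $1-C$ vanishes to infinite order at $b$. It cannot be algebraic, and Theorem 2.1 applies again.

### 4.2 Curves that do not identify the data

Let $U_1,\dots,U_k$ be bounded, independent and identically distributed. Take their mean as input and their product as output. They remain independent under stress, so $C(t)=t^k$ whatever their law. Some condition on the curve is therefore necessary.

Boundedness cannot be dropped either. Let $N$ be a Poisson variable. The input $N$ with output $e^{-1}\mathbf 1_{\{N=0\}}$ and the input $N-1$ with output $\mathbf 1_{\{N=0\}}$ both give $C(t)=e^{-1-t}$. Their tilting parameters are $\log t$ and $\log(t+1)$ up to constants, so they are not equivalent.

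### 4.3 Evaluation of the required precision

Take as inputs the $n$ roots of $T_n(x)=1/2$, or those of $T_n(x)=-1/2$, where $T_n$ is the Chebyshev polynomial. Let $y_i=x_i^2$. The two samples are disjoint, have the same moments up to order $n-1$, and converge to the arcsine law. Comparing the Taylor series of $Z$, $Z'$ and $W$ shows that, on a fixed compact subinterval of $(-1,1)$, their curves differ by at most $K^n/n!$ for large $n$. Distinguishing individual records can thus require of order $n\log n$ digits.

## 5 Conclusion

For a bounded variable, a non-algebraic stress curve contains the input distribution and the conditional mean of the output, apart from two scalar ambiguities. Algebraic curves do so above a sharp degree threshold. Whatever protection such curves give to individual records must therefore come from limited precision or from the small number of published stress levels.

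We have not classified the coincidences with $d\le2s_1s_2$ when there are multiple zeros, and we do not give an efficient reconstruction algorithm. The modulus of continuity in Proposition 2.4 also remains to be found.

## Appendix A. Proofs

We use the standard notation $m(r,F)$, $N(r,F)$, $T(r,F)$ of Nevanlinna theory, and $M(r,F)$ for the maximum modulus. We use freely the two main theorems, the lemma on the logarithmic derivative, the inequality $\log M(r,F)\le3T(2r,F)$ for entire $F$, and the identity $T(r,R\circ F)=\deg R\cdot T(r,F)+O(1)$ for rational $R$ (Hayman, 1964; Nevanlinna, 1970). The letter $K$ denotes constants.

The first tool is Weierstrass's analytic configuration of a function (Weyl, 1964).

**Theorem A.1.** *Let $C$ be analytic on an interval $I$. There are a connected Riemann surface $\Sigma$, meromorphic functions $R,S$ on $\Sigma$, and an analytic map $\iota:I\to\Sigma$, with $R(\iota(t))=t$ and $S\circ\iota=C$, having the following property. If $\mu,g$ are meromorphic on $\mathbb C$ and an analytic map $\xi:I\to\mathbb C$ satisfies $\mu(\xi(t))=t$ and $g\circ\xi=C$, then there is a holomorphic $h:\mathbb C\to\Sigma$ with*
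$$
\mu=R\circ h,\qquad g=S\circ h,\qquad h\circ\xi=\iota .
$$
*The surface $\Sigma$ is compact exactly when $C$ has finite degree $d$, and then $\deg R=d$.*

The points of $\Sigma$ are the Puiseux expansions reached by continuing $C$, including poles, algebraic branch points and expansions at infinity. The point $h(z)$ is the expansion of $g$ in terms of $\mu$ at $z$.

We also need three classical results. For (a), see Nevanlinna (1970, Chapter XI) and Bergweiler and Eremenko (1995). For (b), see Tsuji (1959, Theorem III.68). For (c), which goes back to Briot and Bouquet, see Eremenko, Liao and Ng (2009).

**Theorem A.2.**

*(a) A transcendental entire function $\Lambda$ of finite order has finitely many asymptotic values. Suppose that it also has finitely many critical values. If a finite set $E$ contains all its finite critical and asymptotic values, then $\Lambda$ is a covering over $\mathbb C\setminus E$. If $\alpha$ is a finite asymptotic value and $\varepsilon$ is small, some component of $\{|\Lambda-\alpha|<\varepsilon\}$ contains no solution of $\Lambda=\alpha$.*

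*(b) Let $u\ge0$ be continuous, subharmonic and non-constant on $\mathbb C$, and let $B_u(r)=\max_{|z|=r}u(z)$. Suppose that the angular measure $\theta_u(r)$ of $\{u>0\}$ on $|z|=r$ lies in $(0,2\pi)$ for $r\ge r_0$. Then*
$$
\log B_u(r)\ge\pi\int_{r_0}^{r/2}\frac{dx}{x\,\theta_u(x)}-O(1).
$$

*(c) If $h$ is meromorphic on $\mathbb C$ and $P(h,h')\equiv0$ for a non-zero polynomial $P$, then $h$ is rational, a rational function of some $e^{\lambda z}$, or elliptic.*

**Preliminary estimates.** For any pair, $Z$ and $W$ are entire of exponential type. Hence
$$
T(r,\mu)+T(r,g)=O(r),\qquad m(r,\mu)=O(\log r). \tag{A.1}
$$
The poles of $\mu$ are simple, and their residues are the multiplicities of the zeros of $Z$. There are infinitely many of them. Otherwise $Z(z)=P(z)e^{cz}$ by Hadamard's theorem, and boundedness on the imaginary axis would force $c$ to be real and $P$ constant, making $\nu$ a point mass.

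If $F\not\equiv0$ is meromorphic with $T(r,F)=O(r)$, then
$$
\int_{|z|<r}|F'/F|\,dA=O(r^2). \tag{A.2}
$$
Indeed, $F$ has $O(r)$ zeros and poles $z_k$ in $|z|<2r$. Differentiating the Poisson–Jensen formula in this disc gives $|F'/F|\le K+\sum_k|z-z_k|^{-1}$ for $|z|<r$. Each term of the sum has integral at most $2\pi r$.

**Lemma A.3.** *Suppose that two pairs share an arc on $I$. They are equivalent if and only if $\xi_2=c\,\xi_1+\theta$ on $I$ for some constants $c,\theta$. Equivalent pairs with the same mean are equal in each of the following cases: the variances agree; both $Z_i$ have simple zeros; both $\nu_i$ are uniform on finite sets.*

*Proof.* Equivalence clearly gives an affine relation. Conversely, such a relation has $c>0$ and $\theta$ real, and analytic continuation gives
$$
(\mu_2,g_2)(cz+\theta)=(\mu_1,g_1)(z),\qquad z\in\mathbb C .
$$
Comparing residues shows that $c=k_1/k_2$, where $k_1$ is the multiplicity of a zero of $Z_2$ and $k_2$ that of a zero of $Z_1$. Therefore $(\mu_1,g_1)(z/k_1)=(\mu_2,g_2)(z/k_2+\theta)$. The functions $\mu,g$ determine $Z,W$, and hence the pair. This proves equivalence.

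Equal means force $\theta=0$, so it remains to show $c=1$. This is immediate for simple zeros. For equal variances it follows from $\mu_1'(0)=c\mu_2'(0)$.

For a uniform law on $n_i$ points, let $\delta_i$ be the gap between the two largest points. As $\xi\to+\infty$,
$$
\log Z_i(\xi)=b_i\xi-\log n_i+e^{-\delta_i\xi}(1+o(1)).
$$
In the identity $\log Z_2(c\xi)=c\log Z_1(\xi)$ the affine parts must agree. Then $e^{-c\delta_2\xi}\sim ce^{-\delta_1\xi}$, which gives $c=1$. $\square$

The next lemma is the main step.

**Lemma A.4.** *If $\mu=R\circ h$, with $R$ meromorphic on $\mathbb C$ and $h$ entire with $T(r,h)=o(r)$, then $h$ is affine.*

*Proof.* Let $w$ be the image under $h$ of a pole of $\mu$. Since the poles of $\mu$ are simple, $R$ has a simple pole at $w$, with residue $\rho$ say. At every $z\in h^{-1}(w)$ we have $h'(z)\ne0$, and the residue $\rho/h'(z)$ of $\mu$ is a positive integer.

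Put $H=(h-w)/\rho$. The poles of $1/H$ are simple with positive integer residues. So there is an entire function $\Lambda$, with at least one zero, such that
$$
\Lambda'/\Lambda=1/H .
$$

We first bound the growth of $\Lambda$. Because $w$ is a pole of $R$, we have $1/|H|\le K(1+|\mu|)$ on $\mathbb C$. Integrating $\Lambda'/\Lambda$ along rays, and applying (A.2) to $Z$ on dyadic annuli, gives
$$
T(r,\Lambda)\le K+\frac1{2\pi}\int_{1<|z|<r}\frac{dA}{|z|\,|H|}=O(r).
$$

Suppose that $\Lambda$ is transcendental. Since $\Lambda=H\Lambda'$, its only possible critical value is $0$. If it had no finite non-zero asymptotic value, it would be a covering of $\mathbb C\setminus\{0\}$ by $\mathbb C\setminus\Lambda^{-1}(0)$. The latter domain is connected and not simply connected, so the covering would have finitely many sheets. This contradicts Picard's theorem. After multiplying $\Lambda$ by a constant, we may thus assume that $1$ is an asymptotic value.

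By Theorem A.2(a), there are $\varepsilon<1/2$ and a component $U$ of $\{|\Lambda-1|<\varepsilon\}$ on which $\Lambda\ne1$. Define
$$
u=\log\frac{\varepsilon}{|\Lambda-1|}\ \text{ on }U,\qquad u=0\ \text{ off }U,\qquad v=\log^+\frac{|\Lambda|}2 .
$$
These functions are continuous, subharmonic and non-constant, and their positivity sets are disjoint. Both sets meet every large circle, by the maximum principle. Thus $\theta_u+\theta_v\le2\pi$, and so $\pi/\theta_u+\pi/\theta_v\ge2$. Theorem A.2(b) yields $B_u(r)B_v(r)\ge r^2/K$. Since $B_v(r)=O(r)$,
$$
B_u(r)\ge r/K\quad\text{for large }r. \tag{A.3}
$$

The function $B_u$ is increasing and convex in $\log r$, hence locally Lipschitz. Take a large $r$ at which it is differentiable, and a point $z\in U$ with $|z|=r$ and $u(z)=B_u(r)$. At $z$, the tangential derivative of $u$ vanishes and its radial derivative equals $B_u'(r)$. Therefore
$$
B_u'(r)=|\nabla u(z)|=\frac{|\Lambda(z)|}{|H(z)|\,|\Lambda(z)-1|}\ge\frac{e^{B_u(r)}}{M(r,H)} .
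$$
Integrating $B_u'e^{-B_u}$ over $[r,r+1]$ gives $e^{-B_u(r)}\ge1/M(r+1,H)$. Hence $B_u(r)\le\log M(r+1,H)=o(r)$, contradicting (A.3).

So $\Lambda$ is a polynomial. The entire function $H=\Lambda/\Lambda'$ is then $O(|z|)$, hence affine. $\square$

**Lemma A.5.** *Suppose that $\mu=R\circ h$ and $g=S\circ h$, where $h$ is entire and $R,S$ are meromorphic on $\mathbb C$ and not both rational. Then $h$ is affine.*

*Proof.* By Lemma A.4 it suffices to show $T(r,h)=o(r)$, and we may assume $h$ transcendental. Let $F\in\{R,S\}$ be transcendental. It takes some finite value at infinitely many points $w_1,w_2,\dots$ For each $q$, outside a set of $r$ of finite length, the two main theorems give
$$
(q-2-o(1))\,T(r,h)\le\sum_{k\le q}N\Big(r,\frac1{h-w_k}\Big)\le T(r,F\circ h)+O(1)\le Kr .
$$
By (A.1), $K$ does not depend on $q$. Since $T$ is increasing, $\limsup T(r,h)/r\le K/(q-2)$. Let $q\to\infty$. $\square$

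**Proof of Theorem 2.1.** Apply Theorem A.1 to the common arc, obtaining $h_1,h_2:\mathbb C\to\Sigma$. The surface is not compact and receives a non-constant map from $\mathbb C$. By uniformization and Liouville's theorem, its universal cover is $\mathbb C$.

Pull $R,S$ back to this cover. Lift $\iota$, and lift the $h_i$ so that $h_i\circ\xi_i=\iota$ still holds. The lifted $R,S$ are not both rational, since the arc would then be algebraic. By Lemma A.5, both lifted $h_i$ are affine. The relation $h_1\circ\xi_1=h_2\circ\xi_2$ and Lemma A.3 finish the proof. $\square$

**The algebraic setting.** Suppose now that $d<\infty$. The compact surface $\Sigma$ receives a non-constant map from $\mathbb C$, so its genus is at most one. In genus one, Lemma A.5 applied on the universal cover would make $\mu$ elliptic, contradicting (A.1). So $\Sigma$ is the sphere, $R$ is rational of degree $d$, and $h$ is a transcendental meromorphic function with $T(r,h)=O(r)$.

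Choose the coordinate on $\Sigma$ so that the poles of $R$ are finite. For such a pole $w$ we have $1/|h-w|\le K(1+|\mu|)$. By (A.1) and the first main theorem,
$$
N\Big(r,\frac1{h-w}\Big)=T(r,h)+O(\log r). \tag{A.4}
$$
In particular $h$ takes the value $w$. As in Lemma A.4, the pole is simple and $h$ is unramified above it. Hence $R$ has exactly $d$ poles $w_1,\dots,w_d$, with residues $\rho_k\neq0$, and
$$
h(z)=w_k\quad\Longrightarrow\quad h'(z)=\rho_k/\operatorname{ord}_zZ . \tag{A.5}
$$

**Lemma A.6.** *If $2s(\nu)<d<\infty$, then $h(z)=\eta(e^{\lambda z})$ with $\eta$ rational and $\lambda\neq0$. Whenever $h$ has this form, $\lambda$ is real and $\nu$ is carried by $a+\lambda\mathbb Z$.*

*Proof.* Put $s=s(\nu)$, $\ell=2s+1$ and $D=\lceil d\ell/2\rceil-1$. The polynomials
$$
P(w,y)=\sum_{i+2j\le2D}p_{ij}w^iy^j
$$
form a space of dimension $(D+1)^2$. By (A.5), the values of $(h,h')$ above the $w_k$ lie in a set of $ds$ points. Vanishing to order $\ell$ at all these points imposes at most $ds\,\ell(\ell+1)/2$ linear conditions. Since $d\ell\ge(2s+1)^2>2s(\ell+1)$,
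$$
(D+1)^2\ge d^2\ell^2/4>ds\,\ell(\ell+1)/2 .
$$
So some $P\ne0$ satisfies all the conditions.

Let $\Psi=P(h,h')$. At a pole of $h$ of order $e$, the pole of $h'$ has order $e+1\le2e$. Thus $N(r,\Psi)\le2D\,N(r,h)$. Also
$$
|\Psi|\le K\max(1,|h|)^{2D}\max(1,|h'/h|)^D .
$$
Together these give $T(r,\Psi)\le2D\,T(r,h)+O(\log r)$.

On the other hand, $\Psi$ vanishes to order at least $\ell$ wherever $h=w_k$. If $\Psi\not\equiv0$, then (A.4) yields
$$
d\ell\,T(r,h)\le2D\,T(r,h)+O(\log r).
$$
This is impossible, because $2D<d\ell$ and $h$ is transcendental. So $\Psi\equiv0$. As $h$ is neither rational nor elliptic, Theorem A.2(c) gives the stated form.

In that form, $\mu$ has period $\omega=2\pi i/\lambda$, so $Z(z+\omega)$ is a constant multiple of $Z(z)$. By uniqueness of Fourier transforms, $e^{\omega x}$ is constant on the support of $\nu$. All differences of support points therefore lie in $\lambda\mathbb Z$. One of them is non-zero, so $\lambda$ is real. $\square$

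**Proof of Theorem 2.2.** Since $d>2s_i$, Lemma A.6 gives $h_i(z)=\eta_i(e^{\lambda_iz})$ for $i=1,2$. The analytic arc $t\mapsto(e^{\lambda_1\xi_1(t)},e^{\lambda_2\xi_2(t)})$ lies on one irreducible component of the curve $\eta_1(v_1)=\eta_2(v_2)$. Let $\Gamma$ be the compact Riemann surface of this component. On $\Gamma$ define
$$
\psi=\eta_1(v_1)=\eta_2(v_2),\qquad y_i=\lambda_iv_i\eta_i'(v_i),\qquad e=\deg\psi .
$$
For any rational $\eta$, the polar divisor of $v\eta'(v)$ is at most twice that of $\eta$. So the polar divisors of $y_1$ and $y_2$ are both bounded by twice that of $\psi$. It follows that $\deg(y_1/y_2)\le2e$.

Consider a point of $\Gamma$ where $\psi=w_k$. Since $\mu_i$ is bounded on the real axis, neither $\eta_i(0)$ nor $\eta_i(\infty)$ is a pole of $R$. Hence $v_i=e^{\lambda_iz_i}$ at this point, for some $z_i\in\mathbb C$. By (A.5),
$$
y_i=\rho_k/\operatorname{ord}_{z_i}Z_i\ne0 .
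$$
Both $\eta_i$ are thus locally invertible there, so $\psi$ is unramified. There are consequently $de$ distinct points above $w_1,\dots,w_d$. At these points $y_1/y_2$ takes at most $s_1s_2$ values.

If $y_1/y_2$ were non-constant, we would get $de\le2es_1s_2$, contrary to the hypothesis. So it is constant. Differentiating $h_1\circ\xi_1=h_2\circ\xi_2$ gives $\xi_2'/\xi_1'=y_1/y_2$, and Lemma A.3 applies.

We turn to sharpness. The $s_1s_2$ ratios $\beta/\alpha$, with $\alpha\in\{1,\dots,s_1\}$ and $\beta\in\{(s_1+1)^j:0\le j<s_2\}$, are distinct. The function
$$
\gamma(c)=\frac{c}{(1+c)(2+c)}
$$
takes each small positive value twice on $(0,\infty)$. For small $\delta>0$ we can therefore choose $2s_1s_2$ distinct numbers $c_k>0$ with $\gamma(c_k)=\delta\beta_k/\alpha_k$, each couple $(\alpha,\beta)$ being used twice.

Put $c_k'=(1+c_k)/(2+c_k)$. Take independent variables $B_k\sim\mathrm{Bin}(\alpha_k,\frac1{1+c_k})$ and $B_k'\sim\mathrm{Bin}(\beta_k,\frac1{1+c_k'})$, and consider the two input–output couples
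$$
\Big(\sum_kB_k,\ \frac{B_1}{\alpha_1}\Big),\qquad
\Big(\sum_k\frac{\alpha_k}{1+c_k}+\delta\sum_kB_k',\ \ \frac1{1+c_1}+\gamma(c_1)\frac{B_1'}{\beta_1}\Big).
$$
Their zero multiplicities are the $\alpha_k$ and the $\beta_k$ respectively. With $w=e^{\xi_1}$, the first couple has
$$
\mu_1=\sum_k\frac{\alpha_kw}{w+c_k},\qquad g_1=\frac w{w+c_1}.
$$
Since $g_1$ has degree one in $w$, the curve has degree $2s_1s_2$. The substitution $w=(2v+1)/(v+1)$ gives
$$
\frac w{w+c_k}=\frac1{1+c_k}+\gamma(c_k)\frac v{v+c_k'} .
$$
With $v=e^{\delta\xi_2}$, it turns $(\mu_1,g_1)$ into $(\mu_2,g_2)$. The curves thus share an arc. The relation between $\xi_1$ and $\xi_2$ is not affine, so the pairs are not equivalent. $\square$

**Proof of Theorem 2.3.** Suppose that $\nu$ is carried by $a+\lambda\mathbb Z$ with $\lambda>0$. Then $Z(z)=e^{az}P(e^{\lambda z})$, where $P$ has degree $(b-a)/\lambda$ and simple non-zero roots. Both $\mu$ and $g$ are rational in $e^{\lambda z}$, and $\mu$ has degree $(b-a)/\lambda$ in this variable. This proves $d\le\sigma(\nu)$. For the reverse inequality we may assume $d<\infty$.

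We first exclude $d=1$. In that case $g=C\circ\mu$ with $C$ rational. The poles of $g$ are simple, so $C(t)=O(|t|)$ at infinity. As $\varphi$ is not affine, neither is $C$, and so $C$ has a finite pole $t_*$.

Where $Z\ne0$, the function $g$ is finite, so $\mu\ne t_*$. Where $Z=0$, we have $Z'\ne0$. Hence $Z'-t_*Z$ has no zeros. By Hadamard's theorem and boundedness on the imaginary axis, $(x-t_*)\nu$ is carried by one point. Then $\nu$ has only two support points and $\varphi$ is affine, a contradiction.

So $d\ge2$. Change the coordinate on $\Sigma$ to place two poles of $R$ at $0$ and $\infty$, with $R(w)\sim\rho_0/w$ and $R(w)\sim\rho_\infty w$ there. All residues of $\mu$ equal one. Thus $h'=\rho_0$ at the zeros of $h$, and the poles of $h$ are simple with residue $1/\rho_\infty$. It follows that
$$
\Psi=\frac{h'-\rho_0+\rho_\infty h^2}{h}
$$
is entire. Moreover $|\Psi|\le|h'/h|+K(1+|\mu|)$. By (A.2) and the mean value inequality, $\Psi$ is bounded, hence constant.

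So $h$ is a transcendental solution of a Riccati equation with constant coefficients. It is therefore a Möbius function of some $e^{\lambda z}$. By the second assertion of Lemma A.6, we may take $\lambda>0$, and $\nu$ is carried by $a+\lambda\mathbb Z$. The degree of $\mu=R\circ h$ in $e^{\lambda z}$ is $d$. Thus $d=(b-a)/\lambda\ge\sigma(\nu)$. $\square$

**Proof of Corollary 2.1.** Under the two conditions, Theorem 2.3 gives $d=\sigma(\nu)\ge3$. Theorems 2.1 and 2.2, with $s_1=s_2=1$, and Lemma A.3 give uniqueness.

If $\varphi$ is affine, every other input law produces the same line.

If the support consists of three equally spaced points, translate and tilt so that $Z(\xi)\propto\beta+\cosh(\delta\xi)$. Here $\beta>0$, and $\beta\ne1$ because the zeros are simple. The function $q=1/(\beta+\cosh\delta\xi)$ satisfies
$$
\mu^2/\delta^2=1-2\beta q+(\beta^2-1)q^2 .
$$
As $\varphi$ varies, $g$ ranges over the span of $1,\mu,q$. So the possible curves form the span of
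$$
1,\qquad t,\qquad\sqrt{1+\kappa t^2},\qquad\text{where }\kappa=(\beta^2-1)/\delta^2 .
$$
Increase $\delta$ slightly, adjust $\beta$ to preserve $\kappa$, and tilt to restore the mean. This gives a different pair whose curve extends the original one. $\square$

**Proof of Proposition 2.4.** Take a subsequence along which $\nu_k$ and $\varphi_k\nu_k$ converge weakly. The limits have the form $\nu_*$ and $\varphi_*\nu_*$ with $\varphi_*$ bounded, and $\nu_*$ has the mean and variance of $\nu$. The functions $\mu_k,g_k$ converge locally uniformly on $\mathbb R$. Hence $C_k\to C_*$ near the mean, and $C_*=C$ there. Theorem 2.1 gives $(\nu_*,\varphi_*)=(\nu,\varphi)$. Weak compactness concludes the proof. $\square$

**Proof of Theorem 3.1.** If $C$ were algebraic, a non-zero homogeneous polynomial would vanish at $(Z,Z',W)$. By non-collinearity, these three functions are linearly independent linear forms in the $e^{x_iz}$. So a non-zero homogeneous polynomial in the $e^{x_iz}$ would vanish identically. By the hypothesis on the $x_i$, distinct monomials of equal degree are exponentials with distinct exponents. They are linearly independent, a contradiction. The last assertion follows from Theorem 2.1 and Lemma A.3. $\square$

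**Proof of Corollaries 3.1 and 3.2.** Each non-trivial integer relation among $X_1^j,\dots,X_n^j$ has probability zero. Thus, almost surely, every column satisfies the independence hypothesis of Theorem 3.1. For $n\ge3$ distinct inputs, non-constant binary outputs give non-collinear points. This proves Corollary 3.1.

The curve $\tau\mapsto\mathrm M_{j,\tau}$ is the stress curve of the centered column $\tilde X_i^j=(X_i^j-t_0)/(q_j-t_0)$. Theorem 3.1 recovers the set $\{(\tilde X_i^j,\hat Y_i)\}$ for each $j$. Since the $\hat Y_i$ are distinct, these $p$ sets can be joined into rows in only one way. $\square$

**Proof of Corollary 3.3.** By the Vandermonde determinant, an exponential sum with at most $n$ terms has no zero of multiplicity $n$ or more. So $s_1=1$ and $s_2\le n-1$. Theorem 2.3 gives $d>2s_1s_2$, and Theorem 2.1 or 2.2 applies. $\square$

**Proof of Proposition 3.2.** Parametrize competing samples by $\omega\in\mathbb R^D$, with $D=2n$. For binary outputs, fix one of the finitely many label vectors and take $D=n$. The difference $\Delta(\omega,t)=C_\omega(t)-C(t)$ is real analytic on its open domain of definition.

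Suppose that $\Delta(\omega,\cdot)$ vanishes at $t_1,\dots,t_k$ but not identically. Then there are integers $l_j\ge0$ such that
$$
\partial_t^{l_j}\Delta(\omega,t_j)=0,\qquad\partial_t^{l_j+1}\Delta(\omega,t_j)\ne0,\qquad j=1,\dots,k .
$$
For each choice of $(l_j)$, the implicit function theorem shows that these conditions define a $D$-dimensional submanifold of $\mathbb R^D\times I^k$. Since $k>D$, its projection to $I^k$ is Lebesgue-null. There are countably many choices. $\square$
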